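\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Swarm Gradient Dynamics without Control\\ Can Be Exponentially Faster than Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
We study the mean-field swarm gradient dynamics with temperature $(1+\mu_t^{m-1})/\beta_t$, $m>1$, for a smooth potential on a closed manifold, with no control field. Suppose that the density-dependent part of the noise dominates, that the potential lies below a function whose sublevel sets have moderate volume growth and good Poincar\'e constants, and that the wells between the two have small depth-weighted volume. We prove that geometric cooling then reaches a near-minimizer with high probability, in a time that is polynomial in these geometric parameters and involves no energy barrier. On explicit potentials on the $d$-dimensional torus, the swarm succeeds in time polynomial in $d$. On the same potentials, simulated annealing needs exponential time under every non-decreasing schedule, and controlled simulated annealing needs an exponentially large control.

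For Morse potentials we obtain two sharp results. As the geometric cooling rate tends to zero, and the baseline noise vanishes fast enough, the final law converges to an explicit product over saddles. With the model fixed and a non-global minimum present, convergence to the global minimizers from every start holds if and only if $\int^\infty\exp(-E\beta_t+\delta\beta_t^\gamma)\,dt=\infty$ for all $\delta>0$. Here $E$ is the critical depth and $\gamma=d(m-1)/(d(m-1)+2)$.
\end{abstract}

\section*{Introduction}

To minimize a non-convex potential $U$, simulated annealing runs the diffusion
\begin{equation}\label{eq:SA}
d\tilde X_t=-\nabla U(\tilde X_t)\,dt+\sqrt{2/\beta_t}\,dB_t
\end{equation}
with a non-decreasing cooling schedule $\beta_t$. Leaving a well of depth $E$ takes a time of order $e^{\beta E}$, and this is why convergence requires logarithmic cooling \cite{Hajek,HKS}.

\paragraph{Swarm gradient dynamics.}
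Bolte, Miclo and Villeneuve \cite{BMV} let the noise depend on the density $\mu_t$ of the process. In the model of Huang and Malik \cite{HM}, the noise is stronger where the swarm is crowded:
\begin{equation}\label{eq:SDE}
dX_t=-\nabla U(X_t)\,dt+\sqrt{\tfrac{2}{\beta_t}\big(1+\mu_t(X_t)^{m-1}\big)}\,dB_t,\qquad m>1 .
\end{equation}
Aubert \cite{Aubert} adds to \eqref{eq:SDE} a velocity field that keeps the law on the curve of invariant densities, as was done for \eqref{eq:SA} in \cite{MRSS}. Two questions about \eqref{eq:SDE} itself are left open in \cite[Section 4.1]{Aubert}. Does crowding really speed up the escape from local minima? Does the process converge under slow cooling, as is conjectured there? The first question is the motivation for the model, and the experiments of \cite{Aubert} mostly favour controlled simulated annealing.

\paragraph{Objective of the present work.}
We answer both questions for smooth potentials on closed manifolds. Densities are taken with respect to a multiple of the volume, of total mass $\omega$. Small $\omega$ means that the crowding term in \eqref{eq:SDE} dominates the constant term.
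\begin{enumerate}
\item \emph{Polynomial time} (Theorem~\ref{thm:main}). Let $U$ lie below a function $V$ whose sublevel sets satisfy a volume condition and a Poincar\'e inequality. Let $V-U$ be small in the sense of $L^{1/(m-1)}$ at each level, and let $\omega$ be small. Then geometric cooling succeeds with high probability. For $V$ convex with quadratic growth, the time to reach accuracy $\varepsilon$ is polynomial in the dimension and in $\ln(1/\varepsilon)$. The temperature stays bounded, so no change of time is hidden in the statement.
\item \emph{Exponential separation} (Theorem~\ref{thm:sep}). There are potentials on a flat torus with Lebesgue measure for which \eqref{eq:SDE} needs time $d^{O(1)}$, while \eqref{eq:SA} needs time exponential in $d$ under every non-decreasing schedule. Any control that makes \eqref{eq:SA} follow the Gibbs curve from high to low temperature is exponentially large.
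\item \emph{The limit law of geometric cooling} (Theorem~\ref{thm:drain}). For a Morse potential, in the limit of slow geometric cooling and small $\omega$, the swarm splits at each saddle in proportion to the depth-weighted volumes of the wells below it. Volume therefore determines what is lost to local minima in this regime.
\item \emph{The exact cooling criterion} (Theorem~\ref{thm:hajek}). For a Morse potential with a non-global minimum, and any $\omega$, we characterize the schedules under which nothing is lost. When the global minimizer is unique, this proves the compact version of the conjecture in \cite{Aubert} for such potentials. Some of these schedules violate the classical annealing condition.
\end{enumerate}
All results concern the mean-field law. We do not bound the number of particles needed to approximate it, and we do not treat the state space $\mathbb R^d$ of \cite{Aubert,HM}.

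\paragraph{Related Work}
Huang and Malik \cite{HM} prove convergence to equilibrium at fixed temperature, without a rate. The annealing theorem of \cite{BMV} is for the circle and for a different noise, which is unbounded at low density. For classical annealing on a finite set, Hajek \cite{Hajek} proved that convergence is equivalent to $\sum_t e^{-E\beta_t}=\infty$. Wang and Zhu \cite{WZ} give an integral test for the crossings of \eqref{eq:SA} between two wells, in which the corrections to the critical schedule are of order $\ln\ln t$. In Theorem~\ref{thm:hajek} they are powers of $\ln t$.

Polynomial bounds for annealing are known for functions that are pointwise close to a convex one \cite{BLNR,MV}, under weak Poincar\'e inequalities for the Gibbs measures \cite{HMRW}, and after modifying the landscape above a chosen threshold \cite{Choi}. Theorem~\ref{thm:main} assumes nothing about the Gibbs measures and permits large pointwise errors. Descending through sublevel sets is the idea behind the great deluge algorithm \cite{Dueck} and nested sampling \cite{Skilling}. Dimitriou and Impagliazzo \cite{DI} analysed such searches through the tree of components of the sublevel sets and their expansion. Those methods impose a level and evaluate $U$. We show that \eqref{eq:SDE} performs such a descent using only $\nabla U$ and the local density.

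Three of our tools adapt known arguments. Lemma~\ref{lem:balance} localizes the $L^1$ comparison with stationary solutions (see \cite{BH}) and combines it with the truncation estimate of \cite{BG}. Lemma~\ref{lem:chain} is a path argument in the tradition of \cite{HKS}. The lower bound on the control uses the argument of \cite[Lemma 2.1]{CL}.

\paragraph{Organization of the paper}
Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:level} proves two basic estimates. Section~\ref{sec:poly} contains the polynomial bound, and Section~\ref{sec:sep} the comparison with simulated annealing. Sections~\ref{sec:drain} and~\ref{sec:hajek} treat Morse potentials.

\section{Mathematical Background}\label{sec:back}

\paragraph{Notation}
Let $M$ be a closed connected Riemannian manifold of dimension $d$. We write $dx$ for the multiple of the Riemannian volume with total mass $\omega$, and $|A|$ for the measure of $A$. For a density $\mu$ we set $\mu(A)=\int_A\mu\,dx$. The potential $U\ge0$ is smooth, and $L=\|\nabla U\|_\infty$. We fix $m>1$ and put
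\[
p=\frac1{m-1}.
\]
A \emph{cooling schedule} is a positive non-decreasing $C^1$ function $\beta_t$ tending to infinity. ``Component'' means connected component, and $\mathbb N$ contains $0$.

\paragraph{The Fokker--Planck equation}
The law of \eqref{eq:SDE} solves
\begin{equation}\label{eq:PDE}
\partial_t\mu=\nabla\cdot(\mu\nabla U)+\beta_t^{-1}\Delta(\mu+\mu^m).
\end{equation}
Initial data are always smooth and positive. The maximum principle gives $e^{-t\|\Delta U\|_\infty}\min\mu_0\le\mu_t\le e^{t\|\Delta U\|_\infty}\max\mu_0$, so the equation is uniformly parabolic on bounded time intervals. By the classical theory \cite[Chapter V]{LSU} it has a unique global positive classical solution. Mass is conserved, and the comparison principle holds. If $\mu_0$ has mass one, $\mu_t$ is the law of the diffusion with generator $\beta_t^{-1}(1+\mu_t^{m-1})\Delta-\nabla U\cdot\nabla$. We call $\beta_t^{-1}(1+\mu_t^{m-1})$ the \emph{temperature}.

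If $\bar\mu=\omega\mu$ is the density relative to the uniform probability, the temperature is $\beta_t^{-1}(1+\omega^{1-m}\bar\mu^{m-1})$. Choosing $\omega$ thus amounts to choosing the ratio of the two noise parameters in \cite{HM}.

\paragraph{Invariant densities}
Let $\varphi(r)=r\ln r+pr^m$, and let $F:\mathbb R\to(0,\infty)$ be the inverse of $\varphi'$. Thus $F$ is increasing and
\[
z=1+\ln F(z)+(p+1)F(z)^{1/p}.
\]
We have $F(p+2)=1$, and $0\le\ln F\le pF^{1/p}$ when $F\ge1$. It follows that
\begin{gather}
F(z)\le e^z\quad\text{and}\quad F(z)\le\max(1,z_+^p)\qquad(z\in\mathbb R),\label{eq:Fup}\\
F(z)\ge e^{z-p-2}\quad(z\le0),\qquad F(z)\ge\Big(\frac z{2p+2}\Big)^p\quad(z\ge p+2),\label{eq:Flow}
\end{gather}
and that $F(z)\sim(z/(p+1))^p$ as $z\to+\infty$. For every $c\in\mathbb R$, the right side of \eqref{eq:PDE} vanishes at
\[
\rho_t^c=F\big(\beta_t(c-U)\big).
\]
These are the Lambert densities of \cite{HM,Aubert}, with the constant $c$ left free.

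\paragraph{Free energy}
Set $\xi_t=U+\beta_t^{-1}\varphi'(\mu_t)$, so that \eqref{eq:PDE} reads $\partial_t\mu=\nabla\cdot(\mu\nabla\xi)$. Define
\[
J_t=\int U\mu_t\,dx+\frac1{\beta_t}\int(\varphi(\mu_t)+1)\,dx,\qquad I_t=\int\mu_t|\nabla\xi_t|^2\,dx .
\]
Since $\varphi(r)+1\ge pr^m\ge0$ and $\beta$ is non-decreasing, $\frac{d}{dt}J_t\le-I_t$. Hence, for $t\ge t_0$,
\begin{equation}\label{eq:energy}
\int_{t_0}^\infty I_s\,ds\le J_{t_0},\qquad p\int\mu_t^m\,dx\le\beta_tJ_{t_0}.
\end{equation}

\paragraph{Geometric cooling}
When $U\le H$ and $\omega\le1$, \emph{geometric cooling at rate $\kappa>0$} means the choice
\begin{equation}\label{eq:geo}
\mu_0=1/\omega,\qquad\beta_t=\omega^{-1/p}H^{-1}e^{\kappa t}.
\end{equation}
By $\ln(1/\omega)\le p\,\omega^{-1/p}$ and \eqref{eq:Flow}, this choice satisfies
\begin{equation}\label{eq:start}
J_0\le(2p+2)H,\qquad\mu_0\le\rho_0^c\quad\text{for }c\ge(2p+3)H .
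\end{equation}

\section{From the Invariant Densities to the Water Level}\label{sec:level}

The definition of $\xi$ gives
\[
\mu_t=F\big(\beta_t(\xi_t-U)\big),\qquad\min(\mu_t,\rho_t^c)=F\big(\beta_t(\xi_t\wedge c-U)\big).
\]
One may picture $U$ as the ground and $\xi$ as the surface of water lying on it. The density grows like the $p$-th power of the depth $\xi-U$, and it is at most $1$ on dry ground. For $\chi:M\to[0,1]$ put
\[
g_\chi(t,c)=\int\chi\min(\mu_t,\rho_t^c)\,dx,\qquad\sigma_t=\sup_{c}\int_{\{U\ge c\}}\rho_t^c\,dx .
\]
We write $g_S$ when $\chi=\mathbf 1_S$; this is the mass in $S$ that lies below level $c$. The quantity $\sigma_t$ is non-increasing and at most $\omega$. The first lemma says that the mass below a given level can hardly decrease.

\begin{lemma}\label{lem:balance}
Let $\chi:M\to[0,1]$ be Lipschitz, $t_1\le t_2$ and $b<c$. Set
\[
\mathcal E=\sigma_{t_1}+\Big(J_{t_1}\int_{t_1}^{t_2}\!\!\int\rho_t^c|\nabla\chi|^2\,dx\,dt\Big)^{1/2}.
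\]
Then
\begin{gather}
g_\chi(t_2,c)\ge g_\chi(t_1,c)-\mathcal E,\label{eq:mono}\\
\int_{t_1}^{t_2}\!\!\int_{\{b<\xi<c\}}\chi\mu|\nabla\xi|^2\,dx\,dt\le(c-b)\big(g_\chi(t_2,c)+\mathcal E\big).\label{eq:trunc}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Phi(t)=\int_b^cg_\chi(t,r)\,dr$ and $\psi(s)=(c-s\vee b)_+$. The function $\min(\mu_t(x),\rho_t^r(x))$ is locally Lipschitz in $t$, and it is differentiable in $t$ unless $r=\xi_t(x)$. By dominated convergence,
\[
\Phi'(t)=\int\chi\,\psi(\xi)\,\partial_t\mu\,dx+\int_b^c\!\!\int_{\{\xi>r\}}\chi\,\partial_t\rho^r\,dx\,dr .
\]
The derivative $\partial_t\rho^r$ is non-negative on $\{U\le r\}$ and non-positive elsewhere. So the time integral of the second term is at least $-(c-b)\sigma_{t_1}$. After integration by parts, the first term equals
\[
\int_{\{b<\xi<c\}}\chi\mu|\nabla\xi|^2\,dx-\int\psi(\xi)\,\mu\,\nabla\xi\cdot\nabla\chi\,dx .
\]
We have $0\le\psi\le c-b$, and $\mu\le\rho^c$ wherever $\psi(\xi)\ne0$. The Cauchy--Schwarz inequality and \eqref{eq:energy} now give
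\[
\Phi(t_2)-\Phi(t_1)\ge\int_{t_1}^{t_2}\!\!\int_{\{b<\xi<c\}}\chi\mu|\nabla\xi|^2\,dx\,dt-(c-b)\mathcal E .
\]
Since $0\le\Phi(t)\le(c-b)g_\chi(t,c)$, we obtain \eqref{eq:trunc}. Dividing by $c-b$ and letting $b\uparrow c$ gives \eqref{eq:mono}.
\end{proof}

Taking $\chi\equiv1$, we get
\begin{equation}\label{eq:forever}
\mu_t(U<c)\ge g_M(t_1,c)-2\sigma_{t_1}\qquad\text{for all }t\ge t_1 .
\end{equation}
All our other cutoffs have the following form. If $c<c'$ and $S$ is a union of components of $\{U<c'\}$, put
\[
\chi[S,c,c']=\mathbf 1_S\min\Big(1,\frac{c'-U}{c'-c}\Big).
\]
Since $U=c'$ on $\partial S$, this function is Lipschitz with constant $L/(c'-c)$. Its gradient vanishes on $\{U<c\}$.

The second lemma says that when $I_t$ is small, the surface is nearly flat on a connected flooded region. It is needed only in Sections~\ref{sec:drain} and~\ref{sec:hajek}.

\begin{lemma}\label{lem:chain}
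There is $C$, depending only on $M$ and $L$ and not on $\omega$, such that for every connected Borel set $S\subset\{U\le c\}$, every $r\in\mathbb R$ and every $0<h\le1$,
\[
\min\big(|S\cap\{\xi_t\le r\}|,\ |S\cap\{\xi_t\ge r+h\}|\big)\le\frac{C\,h^{-3d-2}\,I_t}{F(\beta_t(r-c-h))}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\ell_0h$, where $3\ell_0L\le1$ and balls of radius at most $3\ell_0$ are uniformly bi-Lipschitz to Euclidean balls. The $3\ell$-neighbourhood $S'$ of $S$ lies in $\{U\le c+h\}$. Cover $S$ by $k\le C\ell^{-d}$ open balls of radius $\ell$ centred in $S$. Since $S$ is connected, any two of them are joined by a chain of at most $k$ such balls in which consecutive balls meet.

Let $f$ be Lipschitz. Two balls that meet lie in a ball of radius $3\ell$ inside $S'$. By the Poincar\'e inequality on that ball, the averages of $f$ over the two differ by at most $C\ell(\omega\ell^d)^{-1/2}\|\nabla f\|_{L^2(S')}$. If $\bar f$ is the average over the first ball, summing along chains and then over balls gives
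\[
\int_S|f-\bar f|^2\,dx\le Ck^3\ell^2\int_{S'}|\nabla f|^2\,dx\le Ch^{-3d}\int_{S'}|\nabla f|^2\,dx .
\]
Take $f=\min(1,(\xi_t-r)_+/h)$. On one of the two sets in the statement, $|f-\bar f|\ge1/2$. On $S'\cap\{\xi_t>r\}$ we have $\mu_t\ge F(\beta_t(r-c-h))$. The lemma follows.
\end{proof}

\section{Convergence in Polynomial Time}\label{sec:poly}

\subsection{Motivations and Strategy}

Digging a well of depth $D$ multiplies the Gibbs weight of its floor by $e^{\beta D}$, so a narrow well can absorb almost all the mass. The density of the swarm in a flooded well grows only like a power of $D$. A narrow well therefore fills up, and the rest of the swarm flows over it.

To make this quantitative, we compare $U$ with a Borel function $V:M\to[0,\infty]$ such that $V\ge U$. Think of $V$ as $U$ with its wells filled in. It is used only in the analysis. Put
\[
G_c=\{V<c\},\qquad W(c)=\int(c-V)_+^p\,dx ,
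\]
and let $S_c$ be the union of the components of $\{U<c\}$ that meet $G_c$. The sets $S_c\supset G_c$ increase with $c$. Our hypotheses, with constants $n,\Lambda,\theta>0$, are:
\begin{enumerate}[label=(H\arabic*)]
\item $W(c)\ge(c/n)^p|G_c|>0$;
\item $\inf_{a\in\mathbb R}\int_{G_c}|f-a|^2\,dx\le\Lambda c\int_{G_c}|\nabla f|^2\,dx$ for all Lipschitz $f$ on $M$;
\item $\int_{S_c}(V\wedge c-U)^p\,dx\le\theta\,W(c)$.
\end{enumerate}
In (H1), $n$ plays the role of a dimension, and necessarily $n\ge1$. Hypothesis (H3) says that the wells connected to $G_c$ hold little water. Their number and shape are unrestricted, and a well no longer counts once it is disconnected from $G_c$.

The proof lowers the level in stages. In each stage, \eqref{eq:trunc} provides a time of small dissipation, and (H2) shows that at this time little mass is left above the next level. By \eqref{eq:mono}, this progress is kept.

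\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are $\theta_0,C>0$, depending only on $m$, with the following property. Let $0\le U\le H$, $0<\varepsilon\le H$ and $\omega\le1$. Assume that \textup{(H1)--(H3)} hold for all $c\ge\varepsilon/2$, with $\theta\le\theta_0$. Let
\[
0<\kappa\le\frac{\theta^{2m}}{\Lambda\,n^{2p+2}},\qquad N=1+\ln\frac{\omega H^p}{W(\varepsilon)},\qquad Q=\frac{nN}{\theta}\Big(1+\frac{HL^2}{\kappa\varepsilon^2}\Big).
\]
Then under the geometric cooling \eqref{eq:geo} the temperature never exceeds $CH$, and
\begin{equation}\label{eq:main}
\mu_t(U<\varepsilon)\ge e^{-C\theta N}-Q^C\sqrt\omega\qquad\text{for all }t\ge CN/\kappa .
\end{equation}
\end{theorem}

The hypotheses and the numbers $N$ and $Q$ do not change when $\omega$ is varied. So the last term in \eqref{eq:main} can be made small at no cost in time. If (H3) holds with $\theta=\eta/(CN)\le\theta_0$, the failure probability is at most $\eta+Q^C\sqrt\omega$ after a time of order $\Lambda n^{2p+2}N^{2m+1}\eta^{-2m}$.

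In this section $C$ denotes constants that depend only on $m$, and $\theta_0$ is small in terms of $m$. We first construct the levels. The function $W$ is continuous, and $W(c)/c^p$ is non-decreasing. On $G_c$ we have $(c-V)^p\le2^p((c-h-V)_+^p+h^p)$, so (H1) gives
\begin{equation}\label{eq:W}
W(c-h)\ge\big(2^{-p}-(nh/c)^p\big)W(c)\qquad(c\ge\varepsilon,\ h\ge0).
\end{equation}
Let $R=2^{p+2}$ and $A=R^2(2p+3)^p$. Define $s_{-1}>s_0>\dots>s_k=\varepsilon$ by $W(s_{j-1})=R\,W(s_j)$, where $k$ is the least integer for which $s_0\ge(2p+3)H$. The monotonicity of $W(c)/c^p$ and \eqref{eq:W} give
\begin{equation}\label{eq:levels}
s_{j-1}\le R^{1/p}s_j,\qquad s_{j-1}-s_j\ge\frac{\varepsilon}{Cn},\qquad s_0^p\le AH^p,\qquad k\le CN .
\end{equation}
For the last bound, note that $R^k=W(s_0)/W(\varepsilon)\le\omega s_0^p/W(\varepsilon)$. For $0\le j\le k$ put
\[
\chi_j=\chi[S_{s_{j-1}},s_j,s_{j-1}],\qquad g_j(t)=g_{\chi_j}(t,s_j),\qquad D_j(t)=\int_{\{0<\xi_t<s_j\}}\chi_j\mu_t|\nabla\xi_t|^2\,dx .
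\]
Note that $\chi_j=1$ on $G_{s_j}$. The next lemma performs one stage.

\begin{lemma}\label{lem:step}
Let $0\le j<k$ and $a>0$. Suppose that $Aa\le\beta_t^pW(s_j)\le2Aa$ and $n^p\omega\le\theta^2a$. Then $g_j(t)\le Ca$, and
\[
g_{j+1}(t)\ge\min\Big\{a,\ g_j(t)-C\theta a-\frac{C\theta D_j(t)}{\kappa s_j}\Big\}.
\]
\end{lemma}

\begin{proof}
We omit $t$ and write $b=s_{j+1}$, $c=s_j$, $c'=s_{j-1}$. On $S_{c'}$ we have $(\xi\wedge c-U)_+\le(V\wedge c'-U)+(\xi\wedge c-V)_+$. Thus \eqref{eq:Fup} and (H3) give, for every Borel set $\Gamma$,
\begin{equation}\label{eq:split}
\int_{S_{c'}\setminus\Gamma}\min(\mu,\rho^c)\,dx\le\omega+(2\beta)^p\theta W(c')+(2\beta)^p\int_{M\setminus\Gamma}(\xi\wedge c-V)_+^p\,dx .
\end{equation}
The first two terms are at most $C\theta a$. Taking $\Gamma=\emptyset$ shows that $g_j\le Ca$.

Put $h=\theta^{1/p}b/n$. For $\theta_0$ small we have $b-2h\ge\varepsilon/2$ and, by \eqref{eq:W},
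\begin{equation}\label{eq:half}
\tfrac12W(b-2h)\ge2^{-p-2}W(b)=R^{-2}W(c).
\end{equation}
Also $(\beta h)^p\ge\theta\beta^pW(b)/(n^p\omega)\ge A/(R\theta)$, so that $\beta h\ge p+2$. Consider the set
\[
Y=G_{b-2h}\cap\{\xi\le b-h\}.
\]

\emph{Case 1: $\int_Y(b-2h-V)^p\,dx\le\frac12W(b-2h)$.} On $G_{b-2h}\setminus Y$ we have $\chi_{j+1}=1$, $\min(\mu,\rho^b)\ge F(\beta(b-h-V))$ and $b-h-V\ge h$. By \eqref{eq:Flow} and \eqref{eq:half},
\[
g_{j+1}\ge(2p+2)^{-p}\beta^pR^{-2}W(c)\ge a .
\]

\emph{Case 2: the opposite inequality holds.} Then $c^p|Y|\ge R^{-2}W(c)$, so (H1) gives $|G_c|\le R^2n^p|Y|$. For $r$ in the grid $(b+h\mathbb N)\cap[b,c]$, let
\[
Z_r=G_{r-2h}\cap\{\xi\ge r\},\qquad f_r=\min\big(1,(\xi-r+h)_+/h\big).
\]
Both $Y$ and $Z_r$ lie in $G=G_{r-2h}$, and $f_r$ equals $0$ on $Y$ and $1$ on $Z_r$. By (H2),
\[
\frac{|Y|\,|Z_r|}{|G|}\le\frac1{2|G|}\iint_{G\times G}|f_r(x)-f_r(y)|^2\,dx\,dy\le\frac{\Lambda c}{h^2}\int_{G\cap\{r-h<\xi<r\}}|\nabla\xi|^2\,dx .
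\]
On the last domain of integration, $\chi_j=1$ and $\xi-U\ge\xi-V>h$, so $\mu\ge(\beta h)^p/C$. The intervals $(r-h,r)$ are disjoint and lie in $(0,c)$. Summing over $r$, we find that $Z=\bigcup_rZ_r$ satisfies
\begin{equation}\label{eq:Z}
(\beta c)^p|Z|\le C\Lambda n^p\Big(\frac ch\Big)^{p+2}\frac{D_j}c\le C\Lambda n^{2p+2}\theta^{-1-2/p}\,\frac{D_j}c\le\frac{C\theta D_j}{\kappa c}.
\end{equation}
The last step uses the bound on $\kappa$ and $2m=2+2/p$.

Now let $\Gamma=G_b\cap\{\xi\le b\}$. On $\Gamma$ the integrand of $g_{j+1}$ equals $\mu$, so $g_j-g_{j+1}$ is at most the left side of \eqref{eq:split}. We claim that
\[
(\xi\wedge c-V)_+\le3h\,\mathbf 1_{G_c}\qquad\text{outside }\Gamma\cup Z .
\]
Indeed, if $\xi\le b$ at such a point, then $V\ge b\ge\xi$. If $\xi>b$, let $r$ be the largest grid point with $r\le\xi\wedge c$. The point is not in $Z_r$, so $V\ge r-2h>\xi\wedge c-3h$. This proves the claim. Therefore
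\[
g_j-g_{j+1}\le C\theta a+C(\beta h)^p|G_c|+C(\beta c)^p|Z| .
\]
By (H1), $(\beta h)^p|G_c|\le\theta\beta^pW(c)\le C\theta a$. Together with \eqref{eq:Z}, this finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s_0>H$, the function $\rho_t^{s_0}$ is non-decreasing in $t$, and hence a supersolution of \eqref{eq:PDE}. By \eqref{eq:start}, $\mu_t\le\rho_t^{s_0}$. By \eqref{eq:Fup}, the temperature is at most $2/\beta_0+s_0\le CH$.

Let $a_j=(1-C_1\theta)^j$, where $C_1$ is fixed below and $\theta_0\le1/(2C_1)$. For $0\le j<k$, consider the time interval
\[
\mathcal T_j=\{t:\ Aa_j\le\beta_t^pW(s_j)\le2Aa_j\},
\]
of length $\ln2/(p\kappa)$. It ends no later than $\mathcal T_{j+1}$ begins, because $Ra_{j+1}\ge2a_j$. All these intervals lie in $[0,T]$ with $T=CN/\kappa$, because $\beta_0^pW(s_0)\le A$ and $W(s_j)\ge W(\varepsilon)$.

We have $\rho_t^{s_j}\le1$ wherever $\nabla\chi_j\ne0$. By \eqref{eq:start} and \eqref{eq:levels}, the error in Lemma~\ref{lem:balance}, for $\chi_j$, the level $s_j$ and times in $[0,T]$, satisfies
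\[
\mathcal E\le\omega+C(HT\omega)^{1/2}Ln/\varepsilon\le CQ\sqrt\omega .
\]
Take the constant in \eqref{eq:main} large enough that $e^{-C\theta N}\le a_k$. We may assume that the right side of \eqref{eq:main} is positive. Since $Q\ge n/\theta\ge2$, enlarging that constant then ensures that $\mathcal E\le\theta a_k$ and $n^p\omega\le\theta^2a_k$.

By \eqref{eq:start}, $g_0(0)=1=a_0$. Suppose that $j<k$ and that $g_j\ge a_j$ at some time no later than the start of $\mathcal T_j$. By \eqref{eq:mono}, $g_j\ge(1-\theta)a_j$ throughout $\mathcal T_j$. By \eqref{eq:trunc} with $b=0$ and the first assertion of Lemma~\ref{lem:step}, $\int_{\mathcal T_j}D_j\,dt\le Cs_ja_j$. So there is $t\in\mathcal T_j$ with $D_j(t)\le C\kappa s_ja_j$. At this time Lemma~\ref{lem:step} gives
\[
g_{j+1}(t)\ge(1-C\theta)a_j .
\]
The last constant does not depend on $C_1$, and we take it as $C_1$. By induction, $g_k\ge a_k$ at some time in $[0,T]$. Finally \eqref{eq:forever} gives $\mu_t(U<\varepsilon)\ge a_k-2\omega$ for all $t\ge T$.
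\end{proof}

For convex $V$, only (H3) has to be checked.

\begin{proposition}\label{prop:convex}
Let $M$ be a flat torus obtained from a cube, and let $V$ be convex on the cube, with $V(x^*)=0$ and $\alpha|x-x^*|^2\le V\le H$ for some $\alpha>0$. Then \textup{(H1)} and \textup{(H2)} hold for all $c>0$, with $n=2^md$ and $\Lambda=1/\alpha$. Moreover $N\le Cd\ln(2H/\varepsilon)$.
\end{proposition}

\begin{proof}
By convexity, $x^*+s(G_c-x^*)\subset G_{sc}$ for $0<s\le1$. Hence
\begin{equation}\label{eq:homothety}
|G_{sc}|\ge s^d|G_c| .
\end{equation}
In particular $|G_c|\ge(c/2H)^d\omega$ for $c\le2H$. Taking $s=1-1/(2d)$ gives $W(c)\ge\frac12(c/2d)^p|G_c|$. These two bounds give (H1) and the estimate for $N$. A convex domain of diameter $D$ has Poincar\'e constant at most $D^2/\pi^2$ \cite{PW,Beb}. The set $G_c$ is convex, with diameter at most $2\sqrt{c/\alpha}$, and (H2) follows.
\end{proof}

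\section{Comparison with Simulated Annealing}\label{sec:sep}

\begin{theorem}\label{thm:sep}
Fix $m>1$, and give $M=\mathbb R^d/(\frac12\mathbb Z)^d$ its Lebesgue measure. There is $C=C(m)$ such that, for all large $d$, there is a smooth $U:M\to[0,4d]$ with a unique zero and $|\nabla U|\le d^C$ for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under geometric cooling at a suitable rate, the swarm has temperature at most $Cd$, and $\mu_t(U<1/d)\ge1-1/d$ for all $t\ge d^C$.
\item For every cooling schedule, simulated annealing \eqref{eq:SA} started from the uniform law satisfies $\mathbb P(U(\tilde X_t)\le1/2)\le(1+t)e^{-d/C}$ for all $t\ge0$.
\item Let $\pi_t\propto e^{-\beta_tU}$, where $\beta$ is a cooling schedule with $\beta_0\le1$ and $\pi_T(U\le1/2)\ge1/2$. Every field $v$ with $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$ satisfies $\int_0^T\|v_t\|_{L^2(\pi_t)}\,dt\ge e^{d/C}$.
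\end{enumerate}
\end{theorem}

\begin{proof}
The potential is a paraboloid with a narrow moat around its minimum. Let $q(x)=64|x|^2$ on $[-\frac14,\frac14)^d$, and let $w=d^{-k}$, where $k\ge3$ is large in terms of $m$. Choose a smooth $\vartheta$ with $\vartheta(s)=s$ for $s\le4-w$, with $0\le\vartheta'\le1$, and with $\vartheta$ constant near $4$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$, equals $1$ on $[-\frac14,\frac14]$, and has $\zeta'\ge1$ on $[-\frac34,-\frac12]$. Put
\[
U(x)=\sum_{i=1}^d\vartheta(64x_i^2)-\zeta\Big(\frac{q(x)-2}w\Big).
\]
This function is smooth on the torus, with $0\le U\le q\le4d$ and $|\nabla U|\le d^C$. On $\{q\le4-w\}$ it equals $u(q)$, where $u(s)=s-\zeta((s-2)/w)$. Elsewhere it is at least $4-w$. So $\{U\le\frac12\}=\{q\le\frac12\}$, and $U$ vanishes only at the origin.

(i) Take $V=q$, $H=4d$ and $\varepsilon=1/d$, and use Proposition~\ref{prop:convex}. We check (H3). For $c\le2-w$ we have $S_c=G_c$, and $U=V$ there. Let $c>2-w$. The moat $\{|q-2|\le w\}$ has measure at most $Cdw|G_{2-w}|$, and $V-U\le1$ on it. Off the moat $V-U\le dw$, so the rest of $S_c$ lies in $G_{c+dw}$. By \eqref{eq:homothety}, $|G_{c+dw}|\le2|G_c|$. With (H1), we get
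\[
\int_{S_c}(V\wedge c-U)^p\,dx\le C\big(dw+(dw)^p\big)d^p\,W(c)\le d^{-3}W(c)
\]
if $k$ is large. Theorem~\ref{thm:main} applies with $\theta=d^{-3}$, $\omega=2^{-d}$ and the largest admissible $\kappa$. Here $\theta N\le Cd^{-2}\ln d$, while $N/\kappa$ and $Q$ are at most $d^C$. This proves (i).

(ii) As long as $\beta_t\le1$, the density of $\tilde X_t$ is at most $(2e^4)^d$, by comparison with the supersolution $2^de^{\beta_t(4d-U)}$. The ball $\{q\le4\}$ has volume at most $(C/d)^{d/2}$. So $\mathbb P(q(\tilde X_t)\le4)\le e^{-d}$ during this phase, and in any case at $t=0$.

Since $|\nabla q|^2=256q$ and $\Delta q=128d$, the generator acts on functions of $q$ in $\{q<4-w\}$ by
\[
\mathcal L_tf=\frac{256q}{\beta_t}\big(f''+b_tf'\big),\qquad b_t(q)=\frac d{2q}-\beta_tu'(q).
\]
Let $\lambda=d/112$. Fix a smooth $\eta$ that is supported in $[0,1]$, positive on $(0,1)$ and non-decreasing on $[0,\frac12]$. For an interval $K=[a,a+\ell]$, let $f_K$ equal $1$ to the left of $K$ and $0$ to the right, with
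\[
f_K'(a+\ell y)=-\frac{e^{-\lambda y}\eta(y)}{\ell z},\qquad z=\int_0^1e^{-\lambda y}\eta(y)\,dy\ge\frac{e^{-\lambda/4}}C .
\]
If $b_t\ge\lambda/\ell$ on $K$, then
\[
f_K''+b_tf_K'\le-\frac{e^{-\lambda y}\eta'(y)}{\ell^2z}\le C\ell^{-2}e^{-\lambda/4},
\]
because $\eta'(y)<0$ only for $y>\frac12$.

When $1\le\beta_t\le d/14$, we use $K_1=[\frac52,\frac72]$, on which $u'=1$ and $b_t\ge d/14$. When $\beta_t\ge d/14$, we use $K_2=[2-\frac{3w}4,2-\frac w2]$, on which $u'\le-1/(2w)$ and $b_t\ge d/(28w)=\lambda/\ell$. In both phases $\mathcal L_tf_K\le Cw^{-2}e^{-\lambda/4}$ on $M$. Since $\beta$ is non-decreasing, the three phases occur in this order. Moreover
\[
\mathbf 1_{\{U\le1/2\}}\le f_{K_2}(q)\le f_{K_1}(q)\le\mathbf 1_{\{q\le4\}} .
\]
It\^o's formula on each phase gives $\mathbb P(U(\tilde X_t)\le\frac12)\le e^{-d}+Ctw^{-2}e^{-\lambda/4}$, which proves (ii).

(iii) Let $\Sigma=\{\frac32\le q\le\frac74\}$ and $\Sigma'=\{2\le q\le2+\frac w4\}$. Since $\min_\Sigma U>\max_{\Sigma'}U$, we have for all $t$
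\[
\pi_t(\Sigma)\le|\Sigma|/|\Sigma'|\le8w^{-1}(7/8)^{d/2}.
\]
Let $f$ be a fixed smooth non-increasing function of $q$, equal to $1$ for $q\le\frac32$ and to $0$ for $q\ge\frac74$. The density of $\pi_0$ is at most $(2e^4)^d$, so $\int f\,d\pi_0\le e^{-d}$. On the other hand $\int f\,d\pi_T\ge\frac12$. Hence
\[
\frac14\le\int_0^T\!\!\int v_t\cdot\nabla f\,d\pi_t\,dt\le C\sup_t\pi_t(\Sigma)^{1/2}\int_0^T\|v_t\|_{L^2(\pi_t)}\,dt .\qedhere
\]
\end{proof}

\begin{remark}
Every path from the starting region to the minimum crosses the moat. So the swarm does not avoid the local minima; it enters them and is pushed out by crowding. Part (ii) makes no claim about schedules that reheat.
\end{remark}

\section{The Limit Law under Geometric Cooling}\label{sec:drain}

We now compute how much mass is left in the wells. Let $U$ be a Morse function with $0\le U\le H$. For a local minimum $y$ and $c>U(y)$, let $S_c(y)$ be the component of $y$ in $\{U<c\}$, and put
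\[
W_y(c)=\frac1\omega\int_{S_c(y)}(c-U)^p\,dx .
\]
This does not depend on $\omega$. If $[c',c]$ contains no critical value, the gradient flow shows that
\begin{equation}\label{eq:morse}
S_c(y)\cap\{U<r\}=S_r(y)\qquad(c'\le r\le c).
\end{equation}
The function $W_y$ is strictly increasing and left-continuous. It jumps only at critical values, when other wells merge with that of $y$. Define
\[
P(y)=\prod_{\substack{c>U(y)\\ c\text{ critical value}}}\frac{W_y(c)}{W_y(c+)} .
\]

\begin{theorem}\label{thm:drain}
The numbers $P(y)$ sum to one. Fix $M$, the Morse function $U$, $H$ and $m$, and use the geometric cooling \eqref{eq:geo}. For every continuous $f$,
\[
\limsup_{t\to\infty}\Big|\int f\mu_t\,dx-\sum_yP(y)f(y)\Big|\longrightarrow0\qquad\text{as }\kappa\to0\text{ and }\omega/\kappa\to0 .
\]
\end{theorem}

\begin{proof}
Start from $M$ and descend through the critical values. At the value $c$, the current component of $\{U\le c\}$ may be a single local minimum, in which case we stop. Otherwise we choose one of the components of $\{U<c\}$ inside it, with probability proportional to its integral of $(c-U)^p$. By \eqref{eq:morse}, the chosen set contains exactly one component of the closed sublevel set at the next critical value. This descent stops at $y$ with probability $P(y)$, so $\sum_yP(y)=1$.

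Fix $y$ and drop it from the notation. Take a sequence of parameters along which $\kappa\to0$ and $\omega/\kappa\to0$; the symbol $o(1)$ refers to this sequence. Put
\[
\lambda_t=\omega\Big(\frac{\beta_t}{p+1}\Big)^p=\frac{e^{p\kappa t}}{((p+1)H)^p},\qquad g(t,c)=g_{S_c}(t,c).
\]
The asymptotics of $F$ give
\begin{equation}\label{eq:scale}
\omega F(\beta_tz)=\lambda_tz_+^p+o(1),
\end{equation}
uniformly when $z$ and $\lambda_t$ are bounded above. We say that a regular value $c>U(y)$ \emph{carries} $a>0$ if there are times $t$, depending on the parameters, with $\lambda_tW(c)\to a$ and $g(t,c)\ge a-o(1)$.

\emph{Step 1: if $c$ is regular, then $g(t_2,c)\ge g(t_1,c)-o(1)$, uniformly in $t_1\le t_2$.} Choose $h>0$ so that $[c,c+2h]$ contains no critical value, and let $\chi=\chi[S_{c+2h},c+h,c+2h]$. By \eqref{eq:morse}, $|g_\chi(t,c)-g(t,c)|\le\omega$. Where $\nabla\chi\ne0$, we have $\rho_t^c\le e^{-\beta_th}\le He^{-\kappa t}/h$. So the error in \eqref{eq:mono} is $O(\omega+\sqrt{\omega/\kappa})$.

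\emph{Step 2: if $c$ carries $a$, then every regular $c'\in(U(y),c)$ carries $aW(c')/W(c)$.} At the times in question, \eqref{eq:scale} gives $\int_{S_c}(\rho_t^c-\mu_t)_+\,dx=o(1)$. This integral can only decrease when $c$ is replaced by $c'$. Hence $g(t,c')=\lambda_tW(c')+o(1)$.

\emph{Step 3: let $U(y)<c'<c$, with no critical value in $[c',c]$. Suppose that $g(t_0,c)\ge a-o(1)$ at times $t_0$ with $\limsup\lambda_{t_0}W(c')<a$. Then $c'$ carries $a$.}

Let $t_1>t_0$ satisfy $\lambda_{t_1}W(c')=a$. By \eqref{eq:energy} and \eqref{eq:start}, there is $t\in[t_1,t_1+\kappa^{-1/2}]$ with $I_t\le J_0\sqrt\kappa=o(1)$. Then $\lambda_tW(c')\to a$, and $g(t,c)\ge a-o(1)$ by Step 1. Fix a small $h>0$ such that $[c'-3h,c]$ contains no critical value, and let $Y=S_{c'-3h}\cap\{\xi_t\le c'-h\}$. Below, $C$ does not depend on $h$. If $|Y|\le h\omega$, then \eqref{eq:scale} gives
\[
g(t,c')\ge\lambda_tW(c'-3h)-Ch-o(1).
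\]
Suppose instead that $|Y|>h\omega$. For $r\in(c'+h\mathbb N)\cap[c',c]$, apply Lemma~\ref{lem:chain} to $S_{r-3h}$ with the thresholds $r-h$ and $r$. Since $\omega F(\beta_th)$ is bounded away from zero, the sets $S_{r-3h}\cap\{\xi_t\ge r\}$ have measure $o(\omega)$. They contribute $o(1)$ to $g(t,c)$.

Consider a point of $S_c$ outside these sets. If $\xi_t>c'$ there, then \eqref{eq:morse} gives $\xi_t\wedge c-U\le4h$, as in the proof of Lemma~\ref{lem:step}. If $\xi_t\le c'$, then either $\xi_t\le U$, or the point lies in $S_{c'}$ and contributes equally to $g(t,c)$ and $g(t,c')$. By \eqref{eq:scale},
\[
g(t,c')\ge g(t,c)-Ch^p-o(1).
\]
One of the two displayed bounds always holds. Letting $h\to0$ proves Step 3.

\emph{Conclusion.} By \eqref{eq:start}, $g(0,(2p+3)H)=1$. For $c'$ slightly above $\max U$ we have $\lambda_0W(c')<1$, so $c'$ carries $1$ by Step 3. Now descend, using Step 2 across a short interval around each critical value and Step 3 between these intervals. For every $\eta>0$, we find that all levels $c$ close to $U(y)$ carry a number at least $P(y)-\eta$. By Step 1,
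\[
\liminf_{t\to\infty}\mu_t(S_c(y))\ge P(y)-\eta-o(1).
\]
The sets $S_c(y)$ shrink to $y$ as $c\downarrow U(y)$, and the $P(y)$ sum to one. The theorem follows.
\end{proof}

In this regime, a side well that holds a fraction $\theta$ of the depth-weighted volume when it disconnects keeps a fraction $\theta$ of the mass. A loss of the kind allowed in \eqref{eq:main} is therefore unavoidable.

\section{The Exact Cooling Criterion}\label{sec:hajek}

It remains to find the schedules that empty the wells completely. In this section $\omega>0$ is arbitrary and fixed. The function $U$ is Morse, with $\min U=0$ and at least one non-global local minimum. For a local minimum $y$, let $E(y)$ be the least $e\ge0$ such that the component of $y$ in $\{U\le U(y)+e\}$ contains a global minimizer. Put
\[
E=\max_yE(y)>0,\qquad\gamma=\frac d{d+2p}=\frac{d(m-1)}{d(m-1)+2}.
\]

\begin{theorem}\label{thm:hajek}
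For such a potential and any cooling schedule, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int_0^\infty\exp(-E\beta_t+\delta\beta_t^\gamma)\,dt=\infty$ for every $\delta>0$.
\item For every starting time and every smooth positive initial probability density, the solution of \eqref{eq:PDE} satisfies $\int U\mu_t\,dx\to0$.
\end{enumerate}
\end{theorem}

For example, let $E\beta_t=\ln t+(\ln t)^a$ for large $t$, with $0<a<1$. Then (ii) holds if and only if $a<\gamma$. The classical condition $\int^\infty e^{-E\beta_t}\,dt=\infty$ fails for all these schedules.

Constants may now depend on $M$, $\omega$, $U$ and $m$. Let $B_y(h)$ be the component of $y$ in $\{U\le U(y)+h\}$. Fix $h_0\in(0,E/4]$ such that distinct critical values differ by more than $2h_0$ and each $B_y(2h_0)$ lies in a Morse chart. For $h\le2h_0$ we then have $U\ge U(y)$ on $B_y(h)$ and $|B_y(h)|\asymp h^{d/2}$. Since $\gamma p=(1-\gamma)d/2$,
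\begin{equation}\label{eq:capacity}
F(\beta h)\,|B_y(h)|\asymp\delta^{p+d/2}\qquad\text{for }h=\delta\beta^{\gamma-1}\text{ and }\beta\text{ large},
\end{equation}
with implied constants independent of $\delta$. Thus a fixed mass fills a well to a height of order $\beta^{\gamma-1}$, which explains the exponent.

Morse charts also give $|\{c\le U\le c+h\}|\le C\sqrt h$, uniformly in $c$. Hence $\sigma_t\le C\beta_t^{-1/2}$ by \eqref{eq:Fup}. Finally, let $\beta=\beta_t\ge1$ and let $S\subset\{U\le c\}$ be connected. Lemma~\ref{lem:chain} with $h=1/\beta$, together with \eqref{eq:Flow}, gives
\begin{equation}\label{eq:chainbeta}
\min\big(|S\cap\{\xi_t\le r\}|,\ |S\cap\{\xi_t\ge r+1/\beta\}|\big)\le C\beta^{3d+2}e^{\beta(c-r)_+}I_t .
\end{equation}
The next lemma reduces the problem to the water levels at the local minima. It holds for solutions of any mass.

\begin{lemma}\label{lem:wells}
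There is $K=K(d,m)$ with the following property. Fix $\delta,J_*>0$. Suppose that $\beta=\beta_t$ is large enough in terms of $\delta$, that $J_t\le J_*$, and that $I_t\le\beta^{-K}$. Suppose that for each local minimum $y$ there is $h_y\in[\delta\beta^{\gamma-1},h_0]$ with
\begin{equation}\label{eq:anchor}
|B_y(h_y)\cap\{\xi_t\le U(y)+h_y\}|\ge\beta^{-d}.
\end{equation}
Let $\Omega_y=B_y(2h_y)\cap\{\xi_t\le U(y)+2h_y\}$. Then $\mu_t(M\setminus\bigcup_y\Omega_y)\le C/\beta$, where $C$ may depend on $J_*$.
\end{lemma}

\begin{proof}
For each local minimum $y$ and each $u\in\beta^{-1}\mathbb N$ with $u\le\max U+1$, set
\[
c=\max\big(u,\ U(y)+h_y\big),\qquad r=\max\big(u-\beta^{-1}\ln\beta,\ U(y)+h_y\big).
\]
Let $S$ be the component of $y$ in $\{U\le c\}$; it contains $B_y(h_y)$. Take $K>4d+3$. By \eqref{eq:anchor} and \eqref{eq:chainbeta}, $|S\cap\{\xi_t\ge r+1/\beta\}|\le C\beta^{3d+3-K}$. Let $Z$ be the union of these $O(\beta)$ sets. By H\"older's inequality and \eqref{eq:energy},
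\[
\mu_t(Z)\le(\beta J_*/p)^{1/m}|Z|^{1-1/m}\le C/\beta
\]
if $K$ is large.

Let $x\notin Z$. Choose $u$ with $U(x)<u\le U(x)+1/\beta$, and let $y$ minimize $U$ on the component of $x$ in $\{U<u\}$. Then $x$ lies in the corresponding set $S$, so $\xi_t(x)<r+1/\beta$. If $r=u-\beta^{-1}\ln\beta$, then $\mu_t(x)\le e^2/\beta$ by \eqref{eq:Fup}. Otherwise $r=U(y)+h_y$ and $u<r+\beta^{-1}\ln\beta\le U(y)+2h_y$, so $x\in\Omega_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hajek}]
\emph{(i) implies (ii).} Fix $0<\delta\le h_0$. By (i) and \eqref{eq:energy}, there are arbitrarily large times $t$ at which, with $\beta=\beta_t$,
\[
I_t\le\exp\big(-E\beta+\tfrac12\delta\beta^\gamma\big).
\]
We check \eqref{eq:anchor} at these times.

For a global minimizer $y$, take $h_y=\delta$. The set $B_y(\delta/2)\cap\{\xi_t>\delta\}$ has measure at most $1/F(\beta\delta/2)$, which tends to zero. So $|B_y(\delta)\cap\{\xi_t\le\delta\}|$ stays bounded away from zero.

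For any other local minimum $y$, take $h_y=\delta\beta^{\gamma-1}$. The component $S$ of $y$ in $\{U\le U(y)+E\}$ contains $B_y(h_y)$. It also contains $B_{y^*}(\delta)$ for some global minimizer $y^*$. Apply \eqref{eq:chainbeta} with $r=U(y)+h_y-1/\beta\ge\delta$. The first set there has measure bounded away from zero, so
\[
|S\cap\{\xi_t\ge U(y)+h_y\}|\le C\beta^{3d+2}e^{-\delta\beta^\gamma/2}.
\]
Since $|B_y(h_y)|\ge\beta^{-d/2}/C$, this gives \eqref{eq:anchor}.

Now apply Lemma~\ref{lem:wells}. For non-global $y$, \eqref{eq:capacity} gives $\mu_t(\Omega_y)\le C\delta^{p+d/2}$. For global $y$, we have $\xi_t\le2\delta$ on $\Omega_y$. Hence $g_M(t,2\delta)\ge1-C\delta^{p+d/2}-C/\beta$. By \eqref{eq:forever},
\[
\liminf_{s\to\infty}\mu_s(U<2\delta)\ge1-C\delta^{p+d/2}.
\]
Letting $\delta\to0$ proves (ii).

\medskip
\emph{(ii) implies (i).} Suppose that the integral in (i) is finite for the value $\delta_0$, and put $\delta=\delta_0/8$. Choose $y_0$ with $E(y_0)=E$. Let $u_0=U(y_0)>0$, and let $O$ be the component of $y_0$ in $\{U<u_0+E\}$.

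We have $U\ge u_0$ on $O$. Otherwise $O$ would contain a local minimum $y_1$ with $U(y_1)<u_0$. The component of $y_1$ in $\{U\le U(y_1)+E\}$ would lie in $O$ and contain a global minimizer. A path in $O$ from $y_0$ to that point would contradict $E(y_0)=E$.

Write $h=\delta\beta^{\gamma-1}$. By \eqref{eq:capacity}, there is $a\in(0,1)$ such that $F(\beta h/2)|B_y(h/2)|\ge2a$ for all $y$ and all large $\beta$. A solution of total mass $a$ then has $\xi_t\le U(y)+h$ on at least half of $B_y(h/2)$. So it satisfies \eqref{eq:anchor} with $h_y=h$ for every $y$.

Let $t_k$ be the first time at which $\beta=2^k$. Fix a smooth positive $\nu$ of mass $a$ with $\nu(B_{y_0}(h_0))\ge a/2$. Let $\mu$ be the solution that starts from $\nu$ at time $t_{k_0}$, with $k_0$ large. Then $J_{t_{k_0}}\le J_*$ and $g_O(t_{k_0},u_0+2h_0)\ge a/2$. Neither $J_*$ nor the constants below depend on $k_0$.

Apply \eqref{eq:mono} with $\chi=\chi[O,u_0+E-2^{-k},u_0+E]$. For $b\le u_0+2h_0$, we have $|g_\chi(t,b)-g_O(t,b)|\le\sigma_t$. So for $t_k\le t\le t'\le t_{k+1}$,
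\begin{equation}\label{eq:leak}
g_O(t',b)\ge g_O(t,b)-C2^{-k/2}-C2^k\Big(\int_t^{t'}e^{-\beta_s(u_0+E-b)}\,ds\Big)^{1/2}.
\end{equation}
We follow $g_O(t,b)$ through the intervals $[t_k,t_{k+1}]$, starting with $b=u_0+2h_0$ and lowering $b$ at most once in each interval. Let $\ell_k=J_*2^{K(k+1)}$. Since $u_0+E-b\ge E/2$, the last term in \eqref{eq:leak} is $O(2^{-k/2})$ whenever $t'-t\le\ell_k$. If $t_{k+1}-t_k\le\ell_k$, we leave $b$ unchanged.

Otherwise, \eqref{eq:energy} gives $\tau\in[t_k,t_k+\ell_k]$ with $I_\tau\le\beta_\tau^{-K}$. At time $\tau$ we replace $b$ by $b'=u_0+2\delta\beta_\tau^{\gamma-1}\le b$, and we apply Lemma~\ref{lem:wells}. If $U(y)\le u_0$, then $\xi_\tau\le b'$ on $\Omega_y$. If $U(y)>u_0$, then $U\ge b$ on $\Omega_y$. Hence
\[
g_O(\tau,b)-g_O(\tau,b')\le C/\beta_\tau+\sigma_\tau\le C2^{-k/2}.
\]
For $s\in[\tau,t_{k+1}]$ we have $\beta_s(b'-u_0)\le\frac12\delta_0\beta_s^\gamma$. So from time $\tau$ on, the integral in \eqref{eq:leak} is at most
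\[
e^{-\delta_02^{k\gamma}/2}\int_0^\infty e^{-E\beta_s+\delta_0\beta_s^\gamma}\,ds ,
\]
and the last term in \eqref{eq:leak} is again $O(2^{-k/2})$.

In all cases the loss in the $k$-th interval is at most $C2^{-k/2}$. If $k_0$ is large, then $\mu_t(O)\ge a/4$ for all $t\ge t_{k_0}$. By the comparison principle, the same holds for the solution that starts from the probability density $\nu/a\ge\nu$. For that solution $\int U\mu_t\,dx\ge u_0a/4$ at all times, so (ii) fails.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aubert} L.~Aubert. Controlled swarm gradient dynamics. arXiv:2603.12039, 2026.
\bibitem{Beb} M.~Bebendorf. A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwend.} 22, 2003.
\bibitem{BLNR} A.~Belloni, T.~Liang, H.~Narayanan, A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
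\bibitem{BH} M.~Bertsch, D.~Hilhorst. A density dependent diffusion equation in population dynamics: stabilization to equilibrium. \emph{SIAM J. Math. Anal.} 17, 1986.
\bibitem{BG} L.~Boccardo, T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.} 87, 1989.
\bibitem{BMV} J.~Bolte, L.~Miclo, S.~Villeneuve. Swarm gradient dynamics for global optimization: the mean-field limit case. \emph{Math. Program.} 205, 2024.
\bibitem{CL} H.~Chen, S.~Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605, 2026.
\bibitem{Choi} M.~C.~H. Choi. Landscape modification meets spin systems: from torpid to rapid mixing, tunneling and annealing in the low-temperature regime. arXiv:2208.10054, 2022.
\bibitem{DI} T.~Dimitriou, R.~Impagliazzo. Towards an analysis of local optimization algorithms. STOC, 1996.
\bibitem{Dueck} G.~Dueck. New optimization heuristics: the great deluge algorithm and the record-to-record travel. \emph{J. Comput. Phys.} 104, 1993.
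\bibitem{Hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 1988.
\bibitem{HKS} R.~Holley, S.~Kusuoka, D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman, D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
\bibitem{HM} Y.-J. Huang, Z.~Malik. Mean-field Langevin diffusions with density-dependent temperature. arXiv:2507.20958, 2025.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{MV} O.~Mangoubi, N.~K. Vishnoi. Convex optimization with unbounded nonconvex oracles using simulated annealing. COLT, 2018.
\bibitem{MRSS} V.~Molin, A.~Ringh, M.~Schauer, A.~Sharma. Controlled stochastic processes for simulated annealing. arXiv:2504.08506, 2025.
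\bibitem{PW} L.~E. Payne, H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Ration. Mech. Anal.} 5, 1960.
\bibitem{Skilling} J.~Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} 1, 2006.
\bibitem{WZ} Y.~Wang, L.~Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.
\end{thebibliography}

\end{document}
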